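# Descent methods for weakly quasimonotone generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized variational inequalities (GVI) on a compact convex set when the map has compact convex values and is weakly quasimonotone. Such problems may have no Minty solution, and their regularized gap function may have local minimizers that are not solutions. For Lipschitz maps, we introduce a merit function that has a descent direction at every point which is not a solution. We then give a descent method that finds an $\varepsilon$-solution in $O(\varepsilon^{-4})$ iterations, independently of the dimension and with no convexity assumption on the graph. If instead the graph is a union of $N$ compact convex sets and the feasible set has a $\nu$-self-concordant barrier, we reduce the problem to a number of convex feasibility problems that is polynomial in the dimension, $N$, $\nu$ and $\log(1/\varepsilon)$. For rational polyhedral data this gives an exact solution in polynomial time.

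**Keywords:** generalized variational inequality, weak quasimonotonicity, merit function, descent method, vector variational inequality, polynomial time.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ and $F:K\rightrightarrows\mathbb R^n$. A point $x\in K$ is an *$\varepsilon$-solution* of the generalized variational inequality (GVI) if some $u\in F(x)$ satisfies

$$\langle u,y-x\rangle\ge-\varepsilon,\qquad\forall\,y\in K.$$

It is a *solution* if this holds with $\varepsilon=0$. Two assumptions are in force throughout.

(A1) *The set $K$ is nonempty, compact and convex. The map $F$ has nonempty convex values and its graph $\mathrm{Gr}(F)$ is compact.*

(A2) *The map $F$ is weakly quasimonotone: for all $x,y\in K$,*

$$\exists\,u\in F(x):\ \langle u,y-x\rangle>0\quad\Longrightarrow\quad\exists\,v\in F(y):\ \langle v,y-x\rangle\ge0.$$

Condition (A2) comes from the existence theory of vector and multivalued problems [5, 10]. It holds for monotone, pseudomonotone and quasimonotone maps, and for the weak versions of these notions. It involves only signs, so it is preserved when $F$ is multiplied by a positive function.

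**Example 1.1.** Given continuous maps $f_1,\dots,f_m:K\to\mathbb R^n$, the weak vector variational inequality [7] asks for $x\in K$ such that no $y\in K$ satisfies $\langle f_i(x),y-x\rangle<0$ for all $i$. By the minimax theorem this is the GVI with

$$F(x)=\operatorname{conv}\{f_1(x),\dots,f_m(x)\}.$$

Here (A2) reads

$$\max_i\,\langle f_i(x),y-x\rangle>0\quad\Longrightarrow\quad\max_i\,\langle f_i(y),y-x\rangle\ge0,$$

which is quasimonotonicity of $(f_1,\dots,f_m)$ with respect to the cone $\mathbb R^m_+$. It does not require the single maps $f_i$, or their weighted sums, to be quasimonotone.

Known methods with convergence guarantees of descent or cutting type rest on one of two properties, and (A2) implies neither.

The first is monotonicity in some form. Fukushima's descent method [6] uses it to show that stationary points of the regularized gap function are solutions. Panicucci, Pappalardo and Passacantando [13], whose paper is our starting point, extended this approach to maps with *convex graph* such that

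$$\forall\,x\ne y,\quad\forall\,u\in F(x),\quad\exists\,v\in F(y):\qquad\langle v-u,y-x\rangle>0.\tag{1}$$

They proved convergence, without a rate. Beyn and Rieger [2] obtained linear convergence for well-conditioned Lipschitz inclusions under a strong version of (1).

The second property is the existence of a *Minty solution*, that is, a point $x^*\in K$ with $\langle u,x-x^*\rangle\ge0$ for all $(x,u)\in\mathrm{Gr}(F)$. It underlies relaxation and extragradient methods [4, 9] and the recent ellipsoid methods [1, 15]. It fails already in Example 1.1 with $f_i(x)=x-c_i$ and two distinct points $c_1,c_2\in K$.

Without any assumption of these kinds the problem is PPAD-hard, even for single-valued affine maps on polytopes, since it contains bimatrix games [3].

We show that the sign condition (A2) is enough for tractability.

- In Section 2, for Lipschitz $F$, we construct a merit function with no stationary point outside the solution set. Its value at $x$ is computed from $F(x)$ by one projection. To our knowledge this is new even for single-valued pseudomonotone maps.
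- In Section 3, again for Lipschitz $F$, we give a descent method that needs $O(\varepsilon^{-4}\log(1/\varepsilon))$ evaluations of $F$ in any dimension. It applies in particular to Example 1.1 with Lipschitz $f_i$.
- In Section 4 we replace Lipschitz continuity by the assumption that $\mathrm{Gr}(F)$ is a finite union of convex sets. Given a self-concordant barrier for $K$, we obtain a bound polynomial in $\log(1/\varepsilon)$. For polyhedral data we obtain exact solutions in polynomial time.

We do not know whether the exponent $4$ is optimal, or whether a bound polynomial in $n$ and $\log(1/\varepsilon)$ holds for all Lipschitz maps satisfying (A1) and (A2).

## 2 Merit functions for GVI

Gap functions cannot be used for descent under (A2), even for single-valued maps.

**Example 2.1.** Let $K=[0,4\pi]$ and $F(x)=2+\cos x$. This map is pseudomonotone and the only solution is $0$. Near $x=\pi$ the regularized gap function $\max_{y\in K}\{F(x)(x-y)-\frac12(x-y)^2\}$ equals $F(x)^2/2$, so $\pi$ is a strict local minimizer.

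In this section and the next we add the following assumption.

(A3) *The map $F$ is Lipschitz with constant $L$ in the Hausdorff distance.*

Let $D>0$ bound the diameter of $K$, let $B>0$ bound $\|u\|$ on $\mathrm{Gr}(F)$, and put $M=\max\{BD,LD^2\}$. Fix any $a\in K$ and change variables by $x\mapsto(x-a)/D$, $u\mapsto Du/M$. This turns $\varepsilon$ into $\varepsilon/M$ and lets us assume

$$0\in K,\qquad\operatorname{diam}K\le1,\qquad B=1,\qquad L=1.\tag{2}$$

Write $\sigma(x,d)=\max_{u\in F(x)}\langle u,d\rangle$. This function is sublinear in $d$, and

$$|\sigma(x,d)|\le\|d\|,\qquad|\sigma(x,d)-\sigma(x',d)|\le\|x-x'\|\,\|d\|.\tag{3}$$

Assumption (A2) says that

$$p,q\in K,\quad q-p=te,\quad t>0,\quad\sigma(q,e)<0\qquad\Longrightarrow\qquad\sigma(p,e)\le0.\tag{4}$$

By the minimax theorem,

$$g(x):=\min_{u\in F(x)}\max_{w\in K}\,\langle u,x-w\rangle=-\min_{w\in K}\sigma(x,w-x).\tag{5}$$

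Thus $x$ is an $\varepsilon$-solution if and only if $g(x)\le\varepsilon$. Let $z(x)$ be any minimizer on the right of (5).

Define

$$Z(x)=\{w\in K:\ \sigma(x,w-x)\le0\},\qquad y(x)=\Pi_{Z(x)}(0),\qquad\rho(x)=\|y(x)\|,$$

where $\Pi$ is the Euclidean projection. The set $Z(x)$ is closed and convex and contains $x$. For $\theta\in(0,1)$ our merit function is

$$\varphi_\theta(x)=\theta\|x\|-\rho(x).$$

Projecting a fixed point onto cuts so that its distance increases is an idea of Haugazeau [8]. In his scheme all the cuts contain a common solution. Here the sets $Z(x)$ may have empty intersection, and $\rho(x)$ depends only on $x$ and $F(x)$.

**Lemma 2.1.** Let (A1), (A3) and (2) hold, and let $x,x'\in K$.

(a) If $w\in Z(x)$, then $\|w\|^2\ge\rho(x)^2+\|w-y(x)\|^2$.

(b) Suppose that $x=0$ or $\rho(x)>0$. If $w\in K$ and $\sigma(x,w-x)\le-\delta<0$, then $\|w\|\ge\rho(x)+\delta$.

(c) The function $g$ is Lipschitz with constant $2$. If $g(x),g(x')\ge\varepsilon>0$, then

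$$\|y(x)-y(x')\|^2\le4\|x-x'\|/\varepsilon.$$

*Proof.* Part (a) is the projection inequality.

For (b), if $x=0$ then $\rho(x)=0$ and $\|w\|\ge-\sigma(0,w)\ge\delta$. If $\rho(x)>0$, move $w$ towards $0$ by the distance $\min\{\delta,\|w\|\}$. By (3) the resulting point $w'$ lies in $Z(x)$. Hence $\|w'\|\ge\rho(x)>0$, and so $\|w\|-\delta=\|w'\|\ge\rho(x)$.

For (c), put $h=\|x-x'\|$. By (3),

$$|\sigma(x,w-x)-\sigma(x',w-x')|\le2h\qquad\forall\,w\in K,$$

which gives the first claim. Write $y=y(x)$, $y'=y(x')$ and $\alpha=\min\{1,2h/\varepsilon\}$. The point $w=(1-\alpha)y+\alpha z(x')$ satisfies

$$\sigma(x',w-x')\le2(1-\alpha)h-\alpha\varepsilon\le0.$$

Thus $w\in Z(x')$, and

$$\langle y',y'-y\rangle\le\langle y',w-y\rangle\le2h/\varepsilon.$$

Exchanging $x$ and $x'$ and adding the two inequalities completes the proof. □

The next lemma is the key step, and it is the only place in Sections 2 and 3 where (A2) is used. We move from $x$ towards $y(x)$ and add a small displacement towards $z(x)$. Half of this displacement creates the strict inequality required in (4). The other half is preserved when (4) is applied, and it produces the progress.

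**Lemma 2.2.** Let (A1)–(A3) and (2) hold, and let $g(x)\ge\varepsilon>0$. For $\eta>0$ put

$$d=y(x)-x+2\eta\,(z(x)-x),\qquad\ell=\|y(x)-x\|+2\eta.\tag{6}$$

Let $0<t\le1/(1+2\eta)$, $x'=x+td$ and $\Delta=\|y(x')-y(x)\|$. If

$$\Delta(\Delta+\ell)<\eta(\varepsilon-t\ell),\tag{7}$$

then

$$\sigma(x,y(x')-x)\le-t\,\big[\eta\varepsilon-(t\ell+2\eta)(\Delta+\ell)\big].\tag{8}$$

*Proof.* Write $y=y(x)$, $y'=y(x')$, $z=z(x)$ and $s=\eta t$. The four points

$$\begin{aligned}
x'&=x+t(y-x)+2s(z-x),&\qquad\bar x&=x+t(y-x)+s(z-x),\\
q&=x+t(y'-x)+2s(z-x),& p&=x+t(\bar x-x)+2s(z-x)
\end{aligned}$$

belong to $K$, because $t+2s\le1$. Put $e=y'-\bar x$. Then $q-p=te$ and

$$\|q-x'\|=t\Delta,\qquad\|x'-x\|\le t\ell,\qquad\|p-x\|\le t(t\ell+2\eta),\qquad\|e\|\le\Delta+\ell.$$

Since $e=(y'-x')+s(z-x)$ and $y'\in Z(x')$, sublinearity and (3) give

$$\sigma(x',e)\le s\,\sigma(x',z-x)\le-s(\varepsilon-t\ell).$$

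By (3) and (7),

$$\sigma(q,e)\le-s(\varepsilon-t\ell)+t\Delta(\Delta+\ell)<0.$$

Now (4) yields $\sigma(p,e)\le0$. Using (3) once more,

$$\sigma(x,e)\le t(t\ell+2\eta)(\Delta+\ell).$$

Moreover,

$$\sigma(x,\bar x-x)\le t\,\sigma(x,y-x)+s\,\sigma(x,z-x)\le-s\varepsilon.$$

Since $y'-x=e+(\bar x-x)$, the last two inequalities give (8). □

**Theorem 2.1.** Let (A1)–(A3) and (2) hold, and let $\theta\in(0,1)$. If $x\in K$ does not solve GVI, then $\varphi_\theta$ is continuous at $x$ and there is a feasible direction $d$ with

$$\limsup_{t\downarrow0}\frac{\varphi_\theta(x+td)-\varphi_\theta(x)}{t}<0.\tag{9}$$

Consequently, every local minimizer of $\varphi_\theta$ on $K$ solves GVI, and so does every cluster point of a minimizing sequence.

*Proof.* Put $\varepsilon=g(x)>0$ and $\rho=\rho(x)$. By Lemma 2.1(c), the maps $y(\cdot)$ and $\varphi_\theta$ are continuous at $x$. The function

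$$v(\delta)=\min\{\|w\|:\ w\in K,\ \sigma(x,w-x)\le-\delta\}$$

is finite, convex and nondecreasing on $(-\infty,\varepsilon]$, and $v(0)=\rho$. Its right derivative $\lambda\ge0$ at $0$ is a subgradient. Therefore

$$\|w\|\ge\rho-\lambda\,\sigma(x,w-x),\qquad\forall\,w\in K.\tag{10}$$

*Case 1: $y(x)\ne x$.* Then $\rho<\|x\|$. Take $d$ as in (6). For fixed $\eta$ we have $\Delta\to0$ as $t\downarrow0$, so (7) holds for small $t$. From (8) and (10),

$$\rho(x+td)\ge\rho-\lambda t\,(2\eta\ell+o(1)).$$

Convexity of the norm gives $\|x+td\|\le\|x\|-t(\|x\|-\rho-2\eta)$. The upper limit in (9) is thus at most

$$-\theta(\|x\|-\rho-2\eta)+2\lambda\eta\ell,$$

which is negative for small $\eta$.

*Case 2: $y(x)=x$.* Then $\rho=\|x\|$, so Lemma 2.1(b) applies and shows that $\lambda\ge1$. Since $\theta<1$, there is $\delta\in(0,\varepsilon]$ with $\theta(v(\delta)-\rho)<\lambda\delta$. Let $w$ attain $v(\delta)$, and put $d=w-x$ and $x'=x+td$. As $t\downarrow0$ we have $y(x')-x'\to0$. Hence, by (3),

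$$\sigma(x,y(x')-x)\le\sigma(x,y(x')-x')+t\,\sigma(x,d)\le-t(\delta-o(1)).$$

By (10), $\rho(x')\ge\rho+\lambda t(\delta-o(1))$. Also $\|x'\|\le\rho+t(v(\delta)-\rho)$. The upper limit in (9) is thus at most $\theta(v(\delta)-\rho)-\lambda\delta<0$.

Finally, suppose that a cluster point of a minimizing sequence is not a solution. By continuity it minimizes $\varphi_\theta$, which contradicts (9). □

Unlike a gap function, $\varphi_\theta$ does not identify solutions by its value. It may be discontinuous at solutions and its infimum need not be attained. We therefore use $g$ in the stopping test and $\varphi_\theta$ to measure progress.

## 3 A descent method

We keep the normalization (2). The method follows the direction (6), and its line search controls how far the projection $y(\cdot)$ moves. One *evaluation of $F$* at $x$ means obtaining the set $F(x)$. The points $y(x)$ and $z(x)$ are then solutions of convex programs. In Example 1.1, $y(x)$ is the projection of $0$ onto the intersection of $K$ with $m$ half-spaces.

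**Algorithm 1**

0. (Initial step)

   Let $\varepsilon\in(0,1]$. Set $\gamma=\varepsilon/10$, $x^0=0$ and $k=0$.

1. (Stopping criterion)

   If $g(x^k)\le\varepsilon$ then STOP.

2. (Line search)

   Set $d^k=y(x^k)-x^k+\gamma^2(z(x^k)-x^k)$ and $\Delta(t)=\|y(x^k+td^k)-y(x^k)\|$.

   If $\Delta(\gamma)\le\gamma^2$, set $t_k=\gamma$. Otherwise find by bisection $t_k\in(0,\gamma)$ with $\gamma^2/2\le\Delta(t_k)\le\gamma^2$.

   Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to step 1.

**Theorem 3.1.** Let (A1)–(A3) and (2) hold. Then Algorithm 1 is well defined, and every iteration satisfies

$$\rho(x^{k+1})\ge\rho(x^k)+\gamma^4/8,\qquad\varphi_\gamma(x^{k+1})\le\varphi_\gamma(x^k)-\gamma^4/16.\tag{11}$$

In the original units, for $0<\varepsilon\le M$, the algorithm returns an $\varepsilon$-solution after at most

$$8\,(10M/\varepsilon)^4$$

iterations. Each line search uses at most $4+3\log_2(10M/\varepsilon)$ evaluations of $F$.

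*Proof.* We prove by induction that every iterate $x$ satisfies

$$\|x\|^2\le\rho(x)^2+\gamma^2,\qquad\text{and either }x=0\text{ or }\rho(x)>0.\tag{12}$$

This holds for $x^0$. Suppose that it holds for $x=x^k$ and that $g(x)>\varepsilon=10\gamma$. Write $\rho=\rho(x)$. Lemma 2.1(a) with $w=x$ gives $\|y(x)-x\|\le\gamma$. The direction $d^k$ is (6) with $\eta=\gamma^2/2$. Since $\gamma\le0.1$,

$$\|d^k\|\le\ell\le\gamma+\gamma^2\le1.1\gamma.$$

*The line search is finite.* For $t\in[0,\gamma]$ the point $x+td^k$ lies in $K$, and

$$g(x+td^k)\ge10\gamma-2.2\gamma^2\ge5\gamma.$$

By Lemma 2.1(c),

$$|\Delta(t)-\Delta(t')|^2\le\frac{4\cdot1.1\gamma}{5\gamma}\,|t-t'|\le|t-t'|.$$

Until it stops, the bisection keeps an interval $[t_-,t_+]$ with $\Delta(t_-)<\gamma^2/2$ and $\Delta(t_+)>\gamma^2$. Such an interval is longer than $\gamma^4/4$. The initial length is $\gamma$, so fewer than $2+3\log_2(1/\gamma)$ midpoints are rejected. This gives the bound on the evaluations.

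*The step makes progress.* Put $t=t_k$, $\Delta=\Delta(t)$, $x'=x^{k+1}$ and $\rho'=\rho(x')$. We have $t\le\gamma$, $\Delta\le\gamma^2$ and $\Delta+\ell\le1.2\gamma$. Therefore

$$\Delta(\Delta+\ell)\le1.2\gamma^3<\tfrac12\gamma^2(10\gamma-1.1\gamma^2)\le\eta(\varepsilon-t\ell).$$

So Lemma 2.2 applies, and it gives

$$\sigma(x,y(x')-x)\le-t\,\big(5\gamma^3-2.1\gamma^2\cdot1.2\gamma\big)=-2.48\,t\gamma^3.\tag{13}$$

In particular $y(x')\in Z(x)$. Parts (b) and (a) of Lemma 2.1, together with $\rho,\rho'\le1$, yield

$$\rho'-\rho\ge2t\gamma^3,\qquad\rho'-\rho\ge\tfrac12(\rho'^2-\rho^2)\ge\tfrac12\Delta^2.\tag{14}$$

Either $t=\gamma$ or $\Delta\ge\gamma^2/2$, so the first inequality in (11) follows.

The point $x'$ is the convex combination of $x$, $y(x)$ and $z(x)$ with weights $1-t-t\gamma^2$, $t$ and $t\gamma^2$. Hence $\|x'\|\le\|x\|+t\gamma^2$, and by (14),

$$\varphi_\gamma(x')-\varphi_\gamma(x)\le t\gamma^3-(\rho'-\rho)\le-\tfrac12(\rho'-\rho).$$

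This is the second inequality in (11).

*The new point satisfies (12).* We have $\rho'>0$. By convexity of the squared norm,

$$\|x'\|^2\le(1-t)(\rho^2+\gamma^2)+t\rho^2+t\gamma^2=\rho^2+\gamma^2\le\rho'^2+\gamma^2.$$

Since $0\le\rho\le1$ on $K$, inequality (11) allows at most $8/\gamma^4$ iterations. Undoing the normalization gives the stated bounds. □

**Remark 3.1.** The dimension plays no role in the proof. Theorem 3.1 holds in any Hilbert space if $K$ and the values of $F$ are nonempty, closed, bounded and convex, since weak compactness suffices for (5). In that setting it also proves that $\varepsilon$-solutions exist.

**Remark 3.2.** Theorem 3.1 remains true if (A2) is relaxed to

$$\sigma(x,y-x)>\delta\|y-x\|^2\quad\Longrightarrow\quad\sigma(y,y-x)\ge0,\tag{15}$$

provided that $\delta D^2\le\varepsilon/40$. Under (2) this means $\delta\le\gamma/4$. In the proof of Lemma 2.2 we then obtain $\sigma(p,e)\le\delta t\|e\|^2$, which adds at most $0.36\,t\gamma^3$ to (13). So (14) is unchanged.

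In Hilbert spaces this tolerance is optimal up to a constant factor. By [11], the unit ball of $\ell_2$ has a Lipschitz self-map $S$ with $\|x-Sx\|\ge c>0$ for all $x$. The map $F=\delta(I-S)/(1+\operatorname{Lip}S)$ is $\delta$-Lipschitz and hence satisfies (15). Taking $w=Sx$ in (5) shows that $g(x)\ge\delta c^2/(1+\operatorname{Lip}S)$ everywhere.

## 4 A polynomial method for piecewise convex graphs

We now drop (A3) and generalize the convex graphs of [13] as follows.

(A4) *$\mathrm{Gr}(F)=G_1\cup\dots\cup G_N$, where each $G_j$ is compact and convex.*

(A5) *The set $K$ has nonempty interior, and $b$ is a $\nu$-self-concordant barrier for $K$.*

We scale so that $\operatorname{diam}K\le1$ and $B=1$. This replaces $\varepsilon$ by $\varepsilon/(BD)$.

Algorithm 1 makes progress by moving away from a fixed point. Here we move outwards through the level sets of $b$. The following localization theorem guarantees that each step exists. It is a counterpart, under a sign condition only, of the solvability theorem in [2].

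**Theorem 4.1.** Let (A1) and (A2) hold. Let $C\subseteq K$ be closed and convex, $x\in C$, $u\in F(x)$ and $\lambda\ge0$. Then the GVI with feasible set $C$ has a solution $x^*$ with $\lambda\langle u,x^*-x\rangle\le0$.

*Proof.* Suppose not. The solution set is compact, so for some $\eta>0$ it does not meet

$$C_\eta=\{y\in C:\ \lambda\langle u,y-x\rangle\le\eta\}.$$

By the minimax theorem, every $y\in C_\eta$ admits $w\in C$ with $\sigma(y,w-y)<0$. This expression is upper semicontinuous in $y$ and convex in $w$. A partition of unity therefore gives a continuous map $w:C_\eta\to C$ with $\sigma(y,w(y)-y)<0$ for all $y$. Put

$$\tau(y)=\frac{\eta}{\max\{\eta,\ \lambda\langle u,w(y)-x\rangle\}}\in(0,1].$$

The continuous map $y\mapsto x+\tau(y)(w(y)-x)$ sends $C_\eta$ into itself. By Brouwer's theorem it has a fixed point $y$.

Since $w(y)\ne y$, we have $\tau(y)<1$. Hence $\lambda\langle u,y-x\rangle=\eta$, and so $\langle u,y-x\rangle>0$. On the other hand, $w(y)-y$ is a positive multiple of $y-x$, so $\sigma(y,y-x)<0$. This contradicts (A2). □

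We recall the facts about barriers that we need [12, Sections 4.1–4.2]. For $x\in\operatorname{int}K$ put

$$T=\nabla^2b(x)^{1/2},\qquad c=T^{-1}\nabla b(x),\qquad\|v\|_x^*=\|T^{-1}v\|.$$

For a second point $x'$ write $\xi=T(x'-x)$. Let $\omega(s)=s-\ln(1+s)$, and note that $\omega(s)\ge s^2/(2+2s)$ for $s\ge0$.

(B1) If $\|\xi\|<1$, then $x'\in\operatorname{int}K$, and

$$\|T^{-1}\nabla b(x')-c-\xi\|\le\frac{\|\xi\|^2}{1-\|\xi\|},\qquad\|v\|^*_{x'}\le\frac{\|v\|_x^*}{1-\|\xi\|}.$$

(B2) For $x'\in\operatorname{int}K$, we have $b(x')\ge b(x)+\langle c,\xi\rangle+\omega(\|\xi\|)$. If $\|\xi\|\le1/2$, then $b(x')\le b(x)+\langle c,\xi\rangle+\|\xi\|^2$.

(B3) We have $\nu\ge1$ and $\|c\|\le\sqrt\nu$. For $x'\in\operatorname{int}K$ and $\tau\in(0,1]$, we have $b(x+\tau(x'-x))\le b(x')+\nu\ln(1/\tau)$.

(B4) If $\kappa=\|v+\nabla b(x)\|_x^*\le1/4$, then $x$ minimizes $\langle v,\cdot\rangle+b$ up to an error $\kappa^2$, and $\langle v,x-y\rangle\le2\nu$ for all $y\in K$.

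Fix $\varepsilon\in(0,1]$ and set

$$r=\frac1{160n^2},\qquad\beta=4nr^2=\frac r{40n},\qquad\Lambda=\Big\{\frac r2\Big(1+\frac{r^2}{4\nu}\Big)^i:\ i=0,1,2,\dots\Big\}\cap\Big[0,\frac{3\nu}\varepsilon\Big].$$

Call $x\in\operatorname{int}K$ *centered* if $\|\lambda u+\nabla b(x)\|_x^*\le\beta$ for some $u\in F(x)$ and some $\lambda\in[0,3\nu/\varepsilon]$.

**Algorithm 2**

0. (Initial step)

   Take an approximate analytic center $x^0$ with $\|\nabla b(x^0)\|^*_{x^0}\le\beta$. Set $x=x^0$.

1. (Stopping criterion)

   For each $j$, look for $(x',u')\in G_j$ and $\mu\in[0,\varepsilon/(3\nu)]$ with

   $$\|\xi\|_\infty\le r,\qquad\|T^{-1}u'+\mu c\|_\infty\le2r\mu.\tag{16}$$

   If they exist, return $(x',u')$ and STOP.

2. (Outward step)

   Find $j$, $\lambda'\in\Lambda$ and $(x',u')\in G_j$ such that

   $$\|\xi\|_\infty\le r,\qquad\|\lambda'T^{-1}u'+c+\xi\|_\infty\le2r^2,\tag{17}$$

   and such that one of the following $2n+1$ conditions holds:

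   $$\langle c,\xi\rangle\ge\frac{r^2}9,\qquad\text{or}\qquad\Big[\langle c,\xi\rangle\ge-\beta r\ \text{ and }\ \pm\xi_i\ge\frac r{3\sqrt n}\Big]\ \text{ for some }i\text{ and some sign.}\tag{18}$$

   Set $x=x'$ and go to step 1.

Once $j$, $\lambda'$ and the alternative in (18) are fixed, each search is a convex feasibility problem. It consists of the constraint $(x',u')\in G_j$ and $O(n)$ linear inequalities. We have not tried to optimize the exponents in the next theorem.

**Theorem 4.2.** Let (A1), (A2), (A4) and (A5) hold. Then Algorithm 2 is well defined. It returns an $\varepsilon$-solution after $O(n^5\nu\log(2\nu/\varepsilon))$ iterations, each consisting of $O(Nn^5\nu\log(2n\nu/\varepsilon))$ convex feasibility problems.

*Proof.* We divide the argument into four parts.

*The output is an $\varepsilon$-solution.* If (16) holds with $\mu=0$, then $u'=0$. Otherwise $v=u'/\mu$ satisfies $\|v+\nabla b(x)\|^*_x\le2r\sqrt n\le1/4$. By (B3) and (B4), for all $y\in K$,

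$$\langle v,x'-y\rangle\le(\sqrt\nu+1)\sqrt n\,r+2\nu\le3\nu.$$

Hence $\langle u',x'-y\rangle\le3\nu\mu\le\varepsilon$.

*At a centered point, step 1 or step 2 succeeds.* Let $x$ be centered, with corresponding $u$ and $\lambda$. Apply Theorem 4.1 to

$$C=\{y\in\operatorname{int}K:\ b(y)\le b(x)+r^2/4\}.$$

We obtain $(x^*,u^*)\in\mathrm{Gr}(F)$ such that $x^*$ minimizes $\langle u^*,\cdot\rangle$ on $C$ and $\lambda\langle u,x^*-x\rangle\le0$. The point $x$ is a Slater point for $C$. So $u^*=-\mu\nabla b(x^*)$ for some $\mu\ge0$, and $b(x^*)=b(x)+r^2/4$ if $\mu>0$.

Put $\xi=T(x^*-x)$. Then

$$\langle c,\xi\rangle\ge\langle\lambda u+\nabla b(x),x^*-x\rangle\ge-\beta\|\xi\|.$$

By (B2), $\omega(\|\xi\|)-\beta\|\xi\|\le r^2/4$. The convex function $\omega(s)-\beta s$ vanishes at $0$ and exceeds $r^2/4$ at $s=0.9r$. Using also (B1), we obtain

$$\|\xi\|\le0.9r,\qquad\langle c,\xi\rangle\ge-0.9\beta r,\qquad\|T^{-1}\nabla b(x^*)-c-\xi\|\le r^2.\tag{19}$$

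If $\mu\le\varepsilon/(3\nu)$, then (19) gives $\|T^{-1}u^*+\mu c\|\le r\mu$. So $(x^*,u^*,\mu)$ satisfies (16).

Suppose that $\mu>\varepsilon/(3\nu)$. Then $b(x^*)\ge\min b+r^2/4$, and (B4) with $v=0$ gives $\|\nabla b(x^*)\|^*_{x^*}\ge r/2$. By (B1) and the normalization, $\|u^*\|^*_{x^*}\le1$. Hence $r/2\le1/\mu<3\nu/\varepsilon$, and some $\lambda'\in\Lambda$ satisfies $|1-\lambda'\mu|\le r^2/(4\nu)$. By (19) and (B3),

$$\|\lambda'T^{-1}u^*+c+\xi\|\le r^2+\frac{r^2}{4\nu}(\sqrt\nu+r)\le\frac43r^2.$$

Thus $(x^*,u^*)$ satisfies (17). Finally, (B2) gives $r^2/4\le\langle c,\xi\rangle+\|\xi\|^2$. So either $\langle c,\xi\rangle\ge r^2/8$ or $\|\xi\|_\infty\ge r/\sqrt{8n}$. Together with (19), this gives (18).

*Step 2 produces a centered point on a higher level.* Let $(x',u')$ and $\lambda'$ satisfy (17) and (18). Then $\|\xi\|\le\sqrt n\,r\le1/160$. By (B1),

$$\|\lambda'u'+\nabla b(x')\|^*_{x'}\le\frac1{1-\|\xi\|}\Big(2\sqrt n\,r^2+\frac{nr^2}{1-\|\xi\|}\Big)\le3.1\,nr^2<\beta.$$

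So $x'$ is centered. By (B2) and (18),

$$b(x')-b(x)\ge\min\Big\{\frac{r^2}9,\ \frac{r^2}{19n}-\beta r\Big\}>\frac{r^2}{40n}.\tag{20}$$

The point $x^0$ is centered with $\lambda=0$. Hence all iterates are centered and the algorithm is well defined.

*The barrier is bounded on centered points.* Let $x$ be centered, and put $y=x+(x^0-x)/(1+\lambda)$. By (B4) and (B3),

$$b(x)\le b(y)+\lambda\langle u,y-x\rangle+1\le b(x^0)+\nu\ln(1+3\nu/\varepsilon)+2.\tag{21}$$

Inequalities (20) and (21) give the bound on the iterations. The bound on the feasibility problems follows from $|\Lambda|=O(n^4\nu\log(2n\nu/\varepsilon))$. □

**Corollary 4.1.** Let $K=\{x:Ax\le h\}$ be a full-dimensional rational polytope. Let $\mathrm{Gr}(F)$ be given as a union of rational polytopes, each described by linear inequalities. If (A1) and (A2) hold, then an exact solution of GVI can be computed in time polynomial in the size of the input.

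*Proof.* Let $A$ have $m$ rows. Use the logarithmic barrier, for which $\nu=m$ and $x^0$ is computable in polynomial time by the standard preliminary phase [12]. All subproblems of Algorithm 2 are then linear programs.

We first control their size. By (21), the slacks of every iterate are at least $2^{-P}$, where $P$ is polynomial in the input size and $\log(1/\varepsilon)$. So $\log\|T\|$ and $\log\|T^{-1}\|$ are polynomially bounded.

In the proof of Theorem 4.2, the point $(x^*,u^*)$ satisfies the required inequalities with inverse polynomial margins. The conclusions drawn from these inequalities have such margins as well. In the second inequality of (16), both the margin and the effect of perturbing the coefficients are proportional to $\mu$, because that inequality forces $\|u'\|\le2\sqrt\nu\,\|T\|\mu$.

We may therefore round all coefficients in (16)–(18) to a fixed polynomial number of bits and take vertex solutions. The size of the iterates then stays polynomially bounded. Thus an $\varepsilon$-solution $(x,u)\in G_j$ is found in time polynomial in the input size and $\log(1/\varepsilon)$.

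It remains to pass to an exact solution. By linear programming duality there is $\pi\ge0$ with $A^\top\pi=-u$ and $\langle\pi,h-Ax\rangle\le\varepsilon$. Let $I=\{i:(h-Ax)_i\le\sqrt\varepsilon\}$. Then $\pi_i\le\sqrt\varepsilon$ for $i\notin I$. Hence the linear program

$$\min\Big\{\sum_{i\in I}(h-Ax')_i+\sum_{i\notin I}\pi'_i:\ (x',u')\in G_j,\ \pi'\ge0,\ A^\top\pi'=-u'\Big\}$$

has optimal value in $[0,m\sqrt\varepsilon]$. Its size is polynomial in the input size and does not depend on $\varepsilon$. So its value is either $0$ or at least $2^{-P'}$, for a polynomial $P'$ in the input size [14]. Choose $\varepsilon$ with $m\sqrt\varepsilon<2^{-P'}$. Then the value is $0$, and any optimal $(x',u',\pi')$ satisfies complementary slackness. Therefore $x'$ solves GVI. □

**Remark 4.1.** Theorem 4.1 with $C=K$ shows that under (A1) and (A2) every half-space $\{y:\langle u,y-x\rangle\le0\}$ with $(x,u)\in\mathrm{Gr}(F)$ contains some solution. A unique solution is therefore a Minty solution. When there are several solutions, different half-spaces may contain different ones, and their intersection may be empty. This is why neither algorithm accumulates cuts.
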